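# Robust Low-Rank Tensor Completion from O(n log n) Entries: Only Sign Flips Are Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Completing an order-$K$ tensor of side $n$ and constant rank from uniformly sampled, corrupted entries is widely believed to require about $n^{K/2}$ samples in polynomial time. We show that, under a nondegeneracy condition that holds generically, this barrier comes from one kind of outlier: an observation equal to the negative of the true entry. When outliers avoid that value, a polynomial-time algorithm recovers the tensor to any accuracy from an order-optimal $O(n\log n)$ entries, for every fixed order and multilinear rank. An adversary may corrupt a constant fraction of the observations in every slice. If the outliers are instead i.i.d. with a bounded density, their fraction may be any constant below one. Sign flips, by contrast, restore the $n^{K/2}$ barrier under the noisy XOR hypothesis. The algorithm recovers the entrywise square of the tensor by a subgradient method, uses it to remove the outliers, and then solves for the signs over $\mathbb F_2$.

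**Index Terms:** robust low-rank tensor completion, least absolute deviations, subgradient method, statistical-computational gap

## 1. Introduction

Multiway data are seldom recorded in full, and some recorded values are usually wrong. Robust tensor completion asks to reconstruct a tensor $\mathcal X_\star\in\mathbb R^{n\times\cdots\times n}$ of order $K\ge3$ from

$$y_\ell=\mathcal X_\star(\omega_\ell)+s_\ell,\qquad \ell=1,\dots,m,$$

where the positions $\omega_\ell$ are uniformly random and a constant fraction of the $s_\ell$ are gross errors. We assume a Tucker decomposition

$$\mathcal X_\star=(U_1,\dots,U_K)\cdot\mathcal C,\qquad U_k\in\mathbb R^{n\times r},\quad \mathcal C\in\mathbb R^{r\times\cdots\times r}.\tag{1}$$

For fixed $K$ and $r$, this model has $O(n)$ parameters.

For dense Gaussian measurements, Tong, Ma and Chi [1] showed that a subgradient method on the least absolute deviation (LAD) loss converges locally despite outliers, with a sample size proportional to the number of parameters. They left global convergence open and asked for provably efficient algorithms for robust completion.

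The main obstacle is finding a starting point. The polynomial-time guarantees in [2–9] need about $n^{K/2}$ uniform entries even without outliers. Barak and Moitra [3] tied this barrier, in the presence of noise, to the hardness of random constraint satisfaction. This paper asks which corruptions actually force it.

### 1.1. Our contributions: robust completion at the optimal sample order

Call an outlier a *sign flip* if it equals $-\mathcal X_\star(\omega_\ell)$. We prove the following for nondegenerate tensors of fixed order and rank.

- **Adversarial outliers (Theorem 1).** From $O(n\log n)$ entries with a constant fraction of arbitrary outliers in each slice, the magnitudes of all entries can be recovered in polynomial time. If there are no sign flips, so can $\mathcal X_\star$. With exact inliers, the outliers need only miss the value $-\mathcal X_\star(\omega_\ell)$ by an exponentially small margin.
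- **A majority of random outliers (Theorem 2).** For i.i.d. outliers with an unknown bounded density, $O(n\log n)$ entries suffice at every outlier fraction below one.
- **Sign flips (Proposition 2).** Under the noisy XOR hypothesis, any constant rate of random sign flips forces $n^{K/2-o(1)}$ samples, whatever the magnitudes of the entries.

Gaussian elimination can fail because of one wrong equation, so a constant fraction of outliers would seem to rule it out. The key point is that the outliers can be removed before any sign is known. The entrywise square of $\mathcal X_\star$ has low rank, and its factors are visible in two-way marginals. We show that LAD recovers it entry by entry in the presence of outliers. An observation that agrees with this square is either correct or a sign flip.

### 1.2. Related works

Generic tensors of fixed CP rank are determined by $O(n\log n)$ uniform entries. Hamaguchi and Tanigawa [10] proved this and noted the absence of an efficient algorithm. Nearly linear sample sizes are attainable with structured sampling [11], or with side information correlated with the factors [12]. Collapsing a tensor to two-way averages is an idea of [12]. We apply it to squared entries and need no side information.

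The closest earlier work concerns noiseless rank-one tensors, whose signs can be found by linear algebra over $\mathbb F_2$ [9, 13]. Stephan and Zhu [9] remark that this reduction disappears at higher rank and under noise. Our sign step extends it to higher rank in the presence of outliers.

Robust tensor recovery has been studied through convex relaxation of unfoldings [14] and, with full observations, through scaled gradient descent [15]. Our outlier model is the tensor analogue of the row and column sparsity used for matrices [16]. Our local analysis follows the sharpness framework of [1, 17], with the step sizes of [18]. Row-wise $\ell_1$ geometry appears in [17] for robust PCA. Sampling an error-free subset of equations is Prange's method [19]. Proposition 2 adapts the XOR connection of [3].

### 1.3. Paper organization and notation

Section 2 gives the model and the algorithm, Section 3 states the guarantees, Section 4 proves them, and Section 5 concludes.

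**Notation.** Tensors are functions on $\Omega=[n]^K$. The *slice* $(k,i)$ consists of the positions whose $k$th coordinate is $i$. Mode indices are cyclic. We write $\mathcal M_k$ for mode-$k$ matricization and $\circ$ for the entrywise product. The $i$th row of a matrix $U$, viewed as a column vector, is $U(i)$. Thus the entries of (1) are $\langle\mathcal C,\bigotimes_kU_k(\omega_k)\rangle$.

For functions on $\Omega$, $\mathbb E$ is the uniform average, $\widehat{\mathbb E}$ is the average over the sampled positions, and $\|\mathcal T\|_{L^a}=(\mathbb E|\mathcal T|^a)^{1/a}$. For $U\in\mathbb R^{n\times d}$, put
$$\|U\|_{L^a}=\Big(\frac1n\sum_i\|U(i)\|_2^a\Big)^{1/a},\qquad \|U\|_{L^\infty}=\max_i\|U(i)\|_2 .$$
We call $U$ *normalized* if $U^\top U=nI$. The spectral norm is $\|\cdot\|$. For sign vectors $b=(b_1,\dots,b_K)$, let $\mathcal T^b(\omega)=\mathcal T(\omega)\prod_kb_k(\omega_k)$. Set
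$$\mathcal Y_\star=\mathcal X_\star\circ\mathcal X_\star,\qquad R=r(r+1)/2 .$$

The parameter $\theta\in(0,1]$ is defined in Section 3. The letter $C$ denotes universal constants, and $A\lesssim B$ means $A\le(2/\theta)^{CK}B$. A *small* parameter is one of the form $(2/\theta)^{-CK}$ with $C$ sufficiently large.

## 2. Formulation and proposed algorithm

Let $\omega_1,\dots,\omega_m$ be independent and uniform in $\Omega$, with coordinates $\omega_{\ell,k}$. We scale the problem so that $\|\mathcal X_\star\|_\infty\le1$. A set $S\subset[m]$ is *$p$-sparse* if at most $pm/n$ of its members have their position in any one slice. We assume that, for some $p$-sparse set $S$ of outliers,

$$|y_\ell-\mathcal X_\star(\omega_\ell)|\le\nu\qquad\text{for all }\ell\notin S.\tag{2}$$

The set $S$ and all errors may depend on $\mathcal X_\star$ and on all positions. The main case is $\nu=0$. An outlier is a *$\gamma$-sign flip* if
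$$|y_\ell+\mathcal X_\star(\omega_\ell)|<\gamma .$$

Let $\bar y_\ell$ be $y_\ell$ clipped to $[-1,1]$. For a matrix $A$ with $n$ rows, form $\mathrm{top}_d(A)$ by multiplying its top $d$ left singular vectors by $\sqrt n$ and projecting each row onto the ball of radius $1/\theta$.

### 2.1. An anchored subgradient method

The routine Refine takes responses $x_\ell\in[-1,1]$, anchors $W_k\in\mathbb R^{n\times d}$ and a target accuracy $\zeta$. Its variable $F=(F_0,F_1,\dots,F_K)$ consists of a core $F_0$ and factors $F_k\in\mathbb R^{n\times d}$. With $\phi(F)=(F_1,\dots,F_K)\cdot F_0$, the objective is

$$h(F)=\frac1m\sum_{\ell}|\phi(F)(\omega_\ell)-x_\ell|+\sum_{k=1}^K\Big\|\frac1nW_k^\top F_k-I\Big\|_{\mathsf F}\tag{3}$$

on the convex set $\mathcal P=\{F:\|F_0\|_{\mathsf F}\le2,\ \|F_k\|_{L^\infty}\le2/\theta\}$. The second term removes the ambiguity of the parameterization. We use two norms:
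$$\|F\|_{(1)}=\|F_0\|_{\mathsf F}+\sum_k\|F_k\|_{L^1},\qquad \|F\|_{(2)}^2=\|F_0\|_{\mathsf F}^2+\sum_k\|F_k\|_{L^2}^2 .$$

Start from the projection onto $\mathcal P$ of the point with factors $W_k$ and core $\frac1m\sum_\ell x_\ell\bigotimes_kW_k(\omega_{\ell,k})$. Then iterate

$$F^{t+1}=\Pi_{\mathcal P}(F^t-\mu_tG^t).\tag{4}$$

Here $G^t$ is a chain-rule subgradient of $h$ at $F^t$, in the inner product of $\|\cdot\|_{(2)}$. The projection only rescales rows and the core. The geometrically decaying steps $\mu_t$ and the stopping time are specified in Section 4.2.

### 2.2. The complete procedure

The inputs are $r$, $\theta$, an accuracy $\epsilon\in(0,1]$, a margin $\gamma\in(0,1]$, and a bound $qm$ on the number of $\gamma$-sign flips, with $q\le p$. Two small parameters $\lambda<\tau$ are fixed in Section 4.3. Put $\zeta=\lambda\min\{\epsilon,\gamma\}$.

**Step 1: recover the square.** Form
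$$\widehat M_k=\frac nm\sum_\ell\bar y_\ell^2\,e_{\omega_{\ell,k}}e_{\omega_{\ell,k+1}}^\top .$$
Run Refine with responses $\bar y_\ell^2$, anchors $\mathrm{top}_R(\widehat M_k)$ and accuracy $\zeta$. Call the output $F$, and let $\widehat{\mathcal Y}=\phi(F)$.

**Step 2: discard outliers.** Keep the indices
$$J=\{\ell:\ |y_\ell|\ge\tau,\ \ |y_\ell^2-\widehat{\mathcal Y}(\omega_\ell)|\le2\zeta\}.$$

**Step 3: list square roots.** Identify $\mathbb R^R$ isometrically with the symmetric $r\times r$ matrices. Let $L_1,\dots,L_K$ range over a $\lambda$-net of the Frobenius ball of radius $\theta^{-3}$ in $\mathbb R^{R\times R}$. Let $\widetilde{\mathcal C}$ range over a $\lambda$-net of the unit ball of cores.

For each choice, find a closest matrix of the form $uu^\top$ to row $i$ of $F_kL_k$. Let $\widetilde U_k(i)$ be $u$ projected onto the ball of radius $1/\theta$. This gives a candidate $\widetilde{\mathcal X}=(\widetilde U_1,\dots,\widetilde U_K)\cdot\widetilde{\mathcal C}$. The number of candidates does not depend on $n$.

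**Step 4: solve for the signs.** Put $m_0=\lceil2Kn/\tau\rceil$. For each candidate, run $\lceil20e^{2qm_0}\log n\rceil$ trials. In each trial, draw $m_0$ indices uniformly from $[m]$ with replacement. For the drawn indices that lie in $J$, impose

$$\prod_kb_k(\omega_{\ell,k})=\mathrm{sign}\big(y_\ell\widetilde{\mathcal X}(\omega_\ell)\big).\tag{5}$$

This is a linear system over $\mathbb F_2$. If it has a solution $b$, record $\widetilde{\mathcal X}^b$.

**Step 5: select and refine.** Let $\mathcal X_0$ minimize $\sum_\ell|\mathcal X(\omega_\ell)-\bar y_\ell|$ over the recorded tensors. Run Refine with responses $\bar y_\ell$, anchors $\mathrm{top}_r(\mathcal M_k(\mathcal X_0))$ and accuracy $\epsilon$. Output the resulting tensor $\widehat{\mathcal X}$.

All tensors are stored in factored form.

## 3. Theoretical guarantees

A single parameter controls incoherence, conditioning and genericity. Define the $n\times n$ marginals
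$$M_k(i,j)=\frac1n\,\mathbb E\big[\mathcal X_\star(\omega)^2\ \big|\ \omega_k=i,\ \omega_{k+1}=j\big].$$
They have rank at most $R$.

**Definition 1 (Nondegeneracy).** A tensor of the form (1) with $\|\mathcal X_\star\|_\infty\le1$ is *$\theta$-nondegenerate* if $\sigma_R(M_k)\ge\theta$ for all $k$.

The condition is invariant under $\mathcal X_\star\mapsto\mathcal X_\star^b$, so it carries no information about the signs of the factor rows. Rank-one tensors with entries $\pm1$, the standard hard instances, have $\theta=1$.

### 3.1. A general theory for adversarial outliers

**Theorem 1 (Adversarial outliers).** *There is a universal $C$ such that the following holds with $\Lambda=(2/\theta)^{CK}$. Let $\mathcal X_\star$ be $\theta$-nondegenerate and let*
$$m\ge\Lambda\,n\log n .$$
*With probability at least $1-n^{-10}$ over the positions, statements (a) and (b) hold simultaneously for all observations satisfying (2) with*
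$$p\le1/\Lambda,\qquad \nu\le\min\{\epsilon,\gamma\}/(\Lambda n).$$

*(a) Step 1 returns $\widehat{\mathcal Y}$ with $\|\widehat{\mathcal Y}-\mathcal X_\star\circ\mathcal X_\star\|_\infty\le\epsilon$, whatever the outlier values.*

*(b) If at most $qm$ outliers are $\gamma$-sign flips, then $\|\widehat{\mathcal X}-\mathcal X_\star\|_\infty\le\epsilon$ with probability at least $1-n^{-10}$ over the draws in Step 4.*

*Step 1 uses at most $\Lambda\big(n^3+mn\log\frac n{\gamma\epsilon}\big)$ operations. The remaining steps use at most that many again, plus $\Lambda^{Kr^4+r^K}e^{\Lambda qn}(n^3+m)\log n$.*

We count real arithmetic operations and charge $O(n^3)$ for an $n\times n$ SVD.

For fixed $K,r,\theta$, the time is polynomial when $q=0$, and more generally when $q=O(\log n/n)$. The order $n\log n$ is optimal. With $m\le\frac12n\log n$, some slice is unobserved with high probability, and its sign cannot be determined.

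*Remark 1.* The margin $\gamma$ affects neither $m$ nor $p$. Suppose $\nu=0$ and each adversarial outlier is then perturbed by independent noise with density at most $1/\sigma$. With probability at least $1-n^{-10}$, there is no $\gamma$-sign flip for $\gamma=\min\{1,\sigma/(2mn^{10})\}$. Thus perturbing arbitrary $p$-sparse outliers by as little as $2^{-n}$ makes the problem solvable in polynomial time.

### 3.2. Case study: generic tensors and random outliers

**Proposition 1 (Genericity).** *Fix $K$ and $r$. Draw the rows of each $U_k$ i.i.d. from a law on the unit ball under which $u^\top Qu$ is not almost surely zero for any symmetric $Q\ne0$. For Lebesgue-almost every core with $\|\mathcal C\|_{\mathsf F}\le1$, there is $\theta>0$, independent of $n$, such that (1) is $\theta$-nondegenerate with probability tending to one.*

*The same holds for a superdiagonal core with nonzero weights, provided the second-moment matrices of the row laws have no zero entry.*

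The row laws may be symmetric about the origin.

The next result covers the outlier model simulated in [1], at every outlier fraction below one. Suppose each observation is independently exact with probability $\alpha$. Otherwise it equals $\mathcal X_\star(\omega_\ell)+s_\ell$ in the *additive* model, or $s_\ell$ in the *replacement* model. The $s_\ell$ are i.i.d., independent of everything else, with an unknown density bounded by $\beta\ge1$. No moment or symmetry condition is imposed.

**Theorem 2 (Any fraction of random outliers).** *Let $\mathcal X_\star$ be $\theta$-nondegenerate and let $\alpha\in(0,1]$. In either model, suppose*
$$m\ge(2/\theta)^{CK}(\beta/\alpha)^C\,n\log n .$$
*Then an algorithm given $r,\theta,\alpha,\beta,\epsilon$ returns $\widehat{\mathcal X}$ with $\|\widehat{\mathcal X}-\mathcal X_\star\|_\infty\le\epsilon$ with probability at least $1-Cn^{-10}$. For fixed $K$ and $r$, its running time is polynomial in $m$ and $\log(1/\epsilon)$.*

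### 3.3. Sign flips restore the barrier

We use the following standard conjecture, which goes back to [20, 21].

**Noisy XOR hypothesis.** Fix $K\ge3$, $q\in(0,1/2)$ and $a>0$. Given $n^{K/2-a}$ uniform positions with labels $z_\ell\in\{\pm1\}$, no polynomial-time algorithm distinguishes the following cases with constant advantage:

- the labels are independent and uniform;
- the labels are $\prod_kb_k(\omega_{\ell,k})$ for uniformly random $b$, each negated independently with probability $q$.

**Proposition 2.** *Assume this hypothesis, and fix $\theta,q,a$. Let $\mathcal T$ be any sequence of $\theta$-nondegenerate tensors with efficiently computable entries, and let $\mathcal X_\star=\mathcal T^b$ for uniformly random $b$. Suppose each of $m\le n^{K/2-a}$ observations is negated independently with probability $q$. Then no polynomial-time algorithm achieves $\|\widehat{\mathcal X}-\mathcal X_\star\|_{L^2}\le\frac12\|\mathcal X_\star\|_{L^2}$ with probability at least $1/2$.*

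When $m\ge Cq^{-1}n\log n$, these outliers are $2q$-sparse with high probability. So the restriction on sign flips cannot be dropped from the polynomial-time case of Theorem 1. Some relation between $\nu$ and $\gamma$ is also needed: adding $\gamma$ to every observation gives an equally hard instance with $\nu=\gamma$ and no $\gamma$-sign flips.

## 4. Analysis

### 4.1. Preliminaries

Call $\mathcal T$ *$d$-regular* if $\|\mathcal T\|_\infty\le1$ and each $n^{-K/2}\mathcal M_k(\mathcal T)$ has rank $d$ and $d$th singular value at least $\theta$. Any factorization $\mathcal T=(U_1,\dots,U_K)\cdot\mathcal C$ with normalized $U_k\in\mathbb R^{n\times d}$ then satisfies

$$\|\mathcal C\|_{\mathsf F}\le1,\qquad\sigma_d(\mathcal M_k(\mathcal C))\ge\theta,\qquad d\le\theta^{-2},\qquad\|U_k\|_{L^\infty}\le1/\theta.\tag{6}$$

The last bound holds because $\|\mathcal M_k(\mathcal C)^\top U_k(i)\|_2$ is the root mean square of $\mathcal T$ on slice $(k,i)$.

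Suppose $A$ has the same column space as $U_k$ and $\sigma_d(A)\ge\theta$. Then, after a rotation of $U_k$,

$$\|\mathrm{top}_d(A+E)-U_k\|_{L^2}\le3\theta^{-2}\|E\|.\tag{7}$$

Indeed, the projector $P$ onto the top $d$ left singular vectors of $A+E$ satisfies $\|(I-P)A\|\le2\|E\|$. Hence the sines of the principal angles are at most $2\|E\|/\theta$. Aligning the bases costs a factor $\sqrt{2d}$, and by (6) projecting the rows cannot increase the error.

**Lemma 1.** *If $\mathcal X_\star$ is $\theta$-nondegenerate, then $\mathcal X_\star$ is $r$-regular and $\mathcal Y_\star$ is $R$-regular. Let $U_k$ be normalized factors of $\mathcal X_\star$, and let $Z_k\in\mathbb R^{n\times R}$ have rows $U_k(i)U_k(i)^\top$. Then $M_k$, $\mathcal M_k(\mathcal Y_\star)$ and $Z_k$ have the same column space.*

*Proof.* Each column of $\mathcal M_k(\mathcal Y_\star)$ is a combination of the $R$ entrywise products of pairs of columns of $U_k$. These products span the column space of $Z_k$. Also $M_k=n^{-K/2}\mathcal M_k(\mathcal Y_\star)P$, where the columns of $P$ are the unit-norm indicators of the sets $\{\omega_{k+1}=j\}$. These columns are orthonormal, which proves the claims about $\mathcal Y_\star$ and the column spaces.

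Let $\mathcal E$ be the $r$th term in the SVD of $\mathcal M_k(\mathcal X_\star)$, viewed as a tensor. The columns of $\mathcal M_k(\mathcal X_\star\circ(\mathcal X_\star-\mathcal E))$ do not involve the square of the $r$th left singular vector. So this matrix has rank at most $R-1$. By Eckart–Young,
$$\theta\le\|\mathcal X_\star\circ\mathcal E\|_{L^2}\le\|\mathcal E\|_{L^2}=n^{-K/2}\sigma_r(\mathcal M_k(\mathcal X_\star)).\qquad\square$$

If $S$ is $p$-sparse, then for $f\ge0$ and $j\ne k$,

$$\frac1m\sum_{\ell\in S}f(\omega_{\ell,k})\le\frac pn\sum_if(i),\qquad\Big\|\frac nm\sum_{\ell\in S}w_\ell\,e_{\omega_{\ell,j}}e_{\omega_{\ell,k}}^\top\Big\|\le p\max_{\ell\in S}|w_\ell|.\tag{8}$$

The second bound follows by bounding absolute row and column sums.

**Lemma 2 (Sampling).** *Let $\eta\in(0,1)$ and $m\ge(2/\theta)^{CK}\eta^{-3}n\log n$. With probability at least $1-n^{-10}$, the following hold.*

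*(E1) The set $[m]$ is $(1+\eta)$-sparse.*

*(E2) For $j\ne k$ and $f\in\{1,\mathcal Y_\star\}$, we have $\|n(\widehat{\mathbb E}-\mathbb E)[f(\omega)e_{\omega_j}e_{\omega_k}^\top]\|\le\eta$.*

*(E3) Let $\mathcal T\in\{\mathcal X_\star,\mathcal Y_\star\}$ have normalized factors $U_k$ and core $\mathcal C$. Then $\|\widehat{\mathbb E}[\mathcal T(\omega)\bigotimes_kU_k(\omega_k)]-\mathcal C\|_{\mathsf F}\le\eta$. Moreover, every function*
$$H(\omega)=\sum_k\langle B_k(\omega_k),\xi_k(\omega)\rangle,\qquad\xi_k(\omega)=\bigotimes_{j\ne k}U_j(\omega_j),\tag{9}$$
*with $B_k\in\mathbb R^{n\times d^{K-1}}$ satisfies $\big|\widehat{\mathbb E}|H|-\mathbb E|H|\big|\le\eta\sum_k\|B_k\|_{L^1}$.*

*(E4) Every tensor $\mathcal X$ of the form (1) with core norm at most $1$ and factor rows of norm at most $1/\theta$ satisfies $\big|(\widehat{\mathbb E}-\mathbb E)|\mathcal X-\mathcal X_\star|\big|\le\eta$.*

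Property (E3) is unaffected by rotations of the factors.

*Proof.* We use the matrix Bernstein inequality [22]. A sum of independent centered $d_1\times d_2$ matrices, each of norm at most $b$, with total variance parameter $v$, has norm above $u$ with probability at most $(d_1+d_2)\exp(-u^2/(2v+2bu/3))$.

Chernoff's bound gives (E1). Bernstein's inequality with $b=2n/m$ and $v=n/m$ gives (E2). It also gives the first part of (E3), where the averaged terms have norm at most $\theta^{-K}$.

For the second part, restrict by homogeneity to $\sum_k\|B_k\|_{L^1}\le1$, and let $Z$ be the supremum of the deviation. With independent random signs $\varepsilon_\ell$, symmetrization and contraction [23] give
$$\mathbb EZ\le4\,\mathbb E\max_{k,i}\frac nm\Big\|\sum_\ell\varepsilon_\ell\mathbf 1\{\omega_{\ell,k}=i\}\xi_k(\omega_\ell)\Big\|_2\lesssim\sqrt{\frac{n\log n}m}.$$
The last step uses $\|\xi_k\|_2\le\theta^{-K}$, Bernstein's inequality and a union bound.

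Each $H$ satisfies $|H|\le b:=n\theta^{-K}$ and $\mathbb E|H|\le\theta^{-K}$, so $\mathbb EH^2\le v:=n\theta^{-2K}$. Talagrand's inequality [23] gives $Z\le2\mathbb EZ+C(\sqrt{vu/m}+bu/m)$ with probability at least $1-e^{-u}$. Take $u=C\log n$.

The class in (E4) is bounded by $\theta^{-K}$ and has $Knr+r^K\lesssim n$ parameters. Discretizing them gives a sup-norm $\eta/4$-net with log-cardinality $\lesssim n\log(2/\eta)$. Hoeffding's inequality and a union bound finish the proof. $\square$

### 4.2. Convergence of the anchored subgradient method

The next result turns an initialization that is accurate on average into entrywise recovery. It holds uniformly over the outliers and needs no fresh samples.

**Proposition 3.** *There is a small $\epsilon_0$ with the following property. Assume (E1)–(E3) with $\eta\le\epsilon_0$, and let $S$ be $p$-sparse with $p\le\epsilon_0$. Let $\mathcal T\in\{\mathcal X_\star,\mathcal Y_\star\}$ have normalized factors $U_k$ and core $\mathcal C$. Suppose $\zeta\in(0,1]$, $\nu\le\epsilon_0\zeta/n$, and*
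$$|x_\ell-\mathcal T(\omega_\ell)|\le2\nu\ \ (\ell\notin S),\qquad\|W_k\|_{L^\infty}\le1/\theta,\qquad\|W_k-U_k\|_{L^2}\le\epsilon_0 .$$
*Then after $\lesssim n\log(n/\zeta)$ iterations, Refine returns $F$ with*
$$\|\phi(F)-\mathcal T\|_\infty\le\zeta,\qquad\|F_k-F_k^\star\|_{L^\infty}\le\zeta,$$
*where $F_k^\star=U_k(W_k^\top U_k/n)^{-1}$.*

*Proof.* **The target.** Put $Q_k=W_k^\top U_k/n$, so that $\|Q_k-I\|_{\mathsf F}\le\epsilon_0$. Let $F_0^\star=(Q_1,\dots,Q_K)\cdot\mathcal C$. For $\epsilon_0\le1/(2K)$, (6) gives
$$F^\star\in\mathcal P,\qquad\phi(F^\star)=\mathcal T,\qquad W_k^\top F_k^\star/n=I,\qquad\sigma_d(\mathcal M_k(F_0^\star))\ge\theta/2 .$$

We have $\|W_k-F_k^\star\|_{L^2}\le3\epsilon_0$ and $\|F_0^\star-\mathcal C\|_{\mathsf F}\lesssim\epsilon_0$. In the initial core, replace $x_\ell$ by $\mathcal T(\omega_\ell)$ and each $W_k$ by $U_k$. By (8) and (E1), this changes it by $\lesssim p+\nu+\epsilon_0$. By (E3), the result is within $\eta$ of $\mathcal C$. Hence

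$$\|F^0-F^\star\|_{(2)}\lesssim\epsilon_0.\tag{10}$$

**Population sharpness.** Fix $F\in\mathcal P$ and put
$$\Delta=F-F^\star,\qquad H=D\phi(F^\star)[\Delta],\qquad A_k=W_k^\top\Delta_k/n,\qquad g=\sum_k\|A_k\|_{\mathsf F}.$$
Thus $g$ is the penalty in (3). Multiplying every mode $j$ of $H$ by $W_j^\top/n$ gives $\Delta_0+\sum_kF_0^\star\times_kA_k$, where $\times_k$ is the mode-$k$ product. This tensor has Frobenius norm at most $\theta^{-K}\mathbb E|H|$. Therefore
$$\|\Delta_0\|_{\mathsf F}\le\theta^{-K}\mathbb E|H|+2g .$$

Multiplying every mode except $k$ and matricizing gives
$$\Delta_k\mathcal M_k(F_0^\star)+F_k^\star\,\mathcal M_k\Big(\Delta_0+\sum_{j\ne k}F_0^\star\times_jA_j\Big).$$
Its $L^1$ norm is at most $\theta^{-K}\mathbb E|H|$. Therefore
$$\frac\theta2\|\Delta_k\|_{L^1}\le\theta^{-K}\mathbb E|H|+\frac2\theta\big(\|\Delta_0\|_{\mathsf F}+2g\big).$$
So there is a small $c$, independent of $\epsilon_0$, such that

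$$\mathbb E|H|+g\ge2c\|\Delta\|_{(1)}.\tag{11}$$

**Sampling and outliers.** Since $F_j^\star=U_jQ_j^{-1}$ with $\|Q_j^{-1}\|\le2$, the function $H$ has the form (9) with $\sum_k\|B_k\|_{L^1}\lesssim\|\Delta\|_{(1)}$. Here the core term is absorbed into $B_1$. By (E3) and (8),

$$\big|\widehat{\mathbb E}|H|-\mathbb E|H|\big|+\frac2m\sum_{\ell\in S}|H(\omega_\ell)|\lesssim(\eta+p)\|\Delta\|_{(1)}.\tag{12}$$

**Curvature.** Let $\psi_\omega(s)=\phi(F^\star+s\Delta)(\omega)$ and $\Gamma(\omega)=\max_{s\in[0,1]}|\psi_\omega''(s)|$. Put $\delta_0=\|\Delta_0\|_{\mathsf F}$ and $\delta_k=\|\Delta_k(\omega_k)\|_2$. Multilinearity and convexity of $\mathcal P$ give $\Gamma\lesssim\sum_{0\le j<k\le K}\delta_j\delta_k$.

By (E1), $\widehat{\mathbb E}\delta_0\delta_k\le2\|\Delta\|_{(1)}^2$. For $1\le j<k$, (E2) with $f=1$ gives
$$\widehat{\mathbb E}\delta_j\delta_k\le\|\Delta_j\|_{L^1}\|\Delta_k\|_{L^1}+\eta\|\Delta_j\|_{L^2}\|\Delta_k\|_{L^2}.$$
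The rows of $\Delta_k$ have norm at most $4/\theta$, so $\|\Delta_k\|_{L^2}^2\le(4/\theta)\|\Delta_k\|_{L^1}$. Thus

$$\widehat{\mathbb E}\Gamma\lesssim(\|\Delta\|_{(1)}+\eta)\|\Delta\|_{(1)}.\tag{13}$$

**Descent direction.** The subgradient $G$ at $F$ satisfies
$$\langle G,\Delta\rangle=\frac1m\sum_\ell\mathrm{sign}\big(\psi_{\omega_\ell}(1)-x_\ell\big)\,\psi_{\omega_\ell}'(1)+g .$$
The numbers $\psi_\omega'(1)$, $\psi_\omega(1)-\psi_\omega(0)$ and $\psi_\omega'(0)=H(\omega)$ differ pairwise by at most $\Gamma(\omega)$. So an inlier contributes at least $|H|-2\Gamma-4\nu$, and an outlier at least $-|H|-\Gamma$. Consequently
$$\langle G,\Delta\rangle\ge\widehat{\mathbb E}|H|+g-\frac2m\sum_{\ell\in S}|H(\omega_\ell)|-2\widehat{\mathbb E}\Gamma-4\nu .$$

Note that $n^{-1/2}\|\Delta\|_{(2)}\le\|\Delta\|_{(1)}\le\sqrt{K+1}\,\|\Delta\|_{(2)}$. By (11)–(13), there is a small $D_0$ such that

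$$\langle G,\Delta\rangle\ge\frac c{\sqrt n}\|\Delta\|_{(2)}-4\nu\qquad\text{whenever }\ \|\Delta\|_{(2)},\ \eta,\ p\le D_0.\tag{14}$$

**Iteration.** By (E1) and multilinearity, there is $L$ with $2\le L\lesssim1$ such that, on $\mathcal P$,
$$\|G\|_{(2)}\le L,\qquad\|\phi(F)-\mathcal T\|_\infty\le L\sqrt n\,\|\Delta\|_{(2)} .$$
Choose $\epsilon_0\le\min\{D_0,c/(16L)\}$ small enough that (10) is at most $D_0$. Set
$$\chi=\frac{L\sqrt n}c,\qquad D_t=D_0\Big(1-\frac1{2\chi^2}\Big)^{t/2},\qquad\mu_t=\frac{D_t}{\chi L}.$$
Stop at the first $t$ with $D_t\le\zeta/(L\sqrt n)$. Before that time, $D_t\ge16\nu\sqrt n/c$.

Let $e_t=\|F^t-F^\star\|_{(2)}$ and suppose $e_t\le D_t$. By (14) and nonexpansiveness of the projection,
$$e_{t+1}^2\le\Big(e_t^2-\frac{2D_te_t}{\chi^2}+\frac{D_t^2}{\chi^2}\Big)+\frac{8\nu D_t}{\chi L}\le\Big(1-\frac1{\chi^2}\Big)D_t^2+\frac{D_t^2}{2\chi^2}=D_{t+1}^2 .$$
The middle step holds because the bracket is convex in $e_t\in[0,D_t]$ and $\chi^2\ge2$. By induction, $e_t\le D_t$ up to the stopping time. Both conclusions follow, since $\|\Delta_k\|_{L^\infty}\le\sqrt n\|\Delta\|_{(2)}$. $\square$

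### 4.3. Proof of Theorem 1

We choose $\tau$ small in terms of $\epsilon_0$, and then $\lambda\le\tau/6$ small in terms of $\tau$. The factors hidden by $\lesssim$ in the error bounds below depend on neither choice. For $\Lambda$ large enough, Lemma 2 and the hypotheses give

$$\text{(E1)–(E4) with }\eta=\lambda,\qquad p\le\lambda,\qquad\nu\le\lambda\zeta/n.\tag{15}$$

The argument uses no other property of the positions.

**Step 1.** By (E2) and (8), $\|\widehat M_k-M_k\|\le\eta+p+4\nu\le6\lambda$. By Lemma 1 and (7), the anchors $W_k$ are within $\epsilon_0$ of normalized factors of $\mathcal Y_\star$. Proposition 3 gives
$$\|\widehat{\mathcal Y}-\mathcal Y_\star\|_\infty\le\zeta,\qquad\|F_k-F_k^\star\|_{L^\infty}\le\zeta .$$
This proves (a).

**Step 2.** Let $S_\gamma$ be the set of $\gamma$-sign flips. An inlier satisfies $|y_\ell^2-\mathcal Y_\star(\omega_\ell)|\le3\nu\le\zeta$. So it belongs to $J$ whenever $|y_\ell|\ge\tau$. An outlier in $J\setminus S_\gamma$ satisfies
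$$\gamma\,|y_\ell-\mathcal X_\star(\omega_\ell)|\le|y_\ell^2-\mathcal Y_\star(\omega_\ell)|\le3\zeta\le3\lambda\gamma .$$
Therefore

$$|y_\ell-\mathcal X_\star(\omega_\ell)|\le\tau/2\qquad\text{for every }\ell\in J\setminus S_\gamma.\tag{16}$$

**Step 3.** Let $U_k$ and $\mathcal C$ now denote normalized factors and the core of $\mathcal X_\star$. By Lemma 1, $Z_k=F_k^\star L_k^\star$ for some matrix $L_k^\star$. Multiplying by $W_k^\top/n$ gives $L_k^\star=W_k^\top Z_k/n$, so $\|L_k^\star\|_{\mathsf F}\le\theta^{-3}$.

Consider net points within $\lambda$ of $L_1^\star,\dots,L_K^\star$ and $\mathcal C$. Put $v=U_k(i)$. Row $i$ of $F_kL_k$ is within $3\lambda\theta^{-3}$ of $vv^\top$. Hence the vector $u$ chosen in Step 3 satisfies
$$\min_\pm\|u\mp v\|_2^2\le\|u-v\|_2\|u+v\|_2\le\sqrt2\,\|uu^\top-vv^\top\|_{\mathsf F}\le9\lambda\theta^{-3}.$$
So there are signs $a_k(i)$ with $\|a_k(i)\widetilde U_k(i)-U_k(i)\|_2\lesssim\sqrt\lambda$ for all $k,i$. For $\lambda$ small enough, this candidate satisfies

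$$\|\widetilde{\mathcal X}^a-\mathcal X_\star\|_\infty\le\tau/4.\tag{17}$$

**Step 4.** Fix this candidate. By (16), (17) and $|y_\ell|\ge\tau$, the signs $a$ satisfy (5) for every $\ell\in J\setminus S_\gamma$. A trial avoids $S_\gamma$ with probability at least $(1-q)^{m_0}\ge e^{-2qm_0}$, and its system is then solvable.

Condition on avoiding $S_\gamma$. A fixed $b$ that violates (5) on more than $\tau m$ members of $J\setminus S_\gamma$ solves the drawn system with probability at most $e^{-\tau m_0}\le e^{-2Kn}$. There are $2^{Kn}$ choices of $b$. So with conditional probability at least $1/2$, no such $b$ is a solution. It follows that, with probability at least $1-n^{-10}$, some trial records $\widetilde{\mathcal X}^b$ with at most $\tau m$ such violations.

We bound the error $|\widetilde{\mathcal X}^b-\mathcal X_\star|$ at the sampled positions in three cases.

- On members of $J\setminus S_\gamma$ where (5) holds, $\widetilde{\mathcal X}^b=\widetilde{\mathcal X}^a$. The error is at most $\tau/4$.
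- On inliers outside $J$, we have $|\mathcal X_\star|\le3\tau/2$ and $|\widetilde{\mathcal X}^b|\le7\tau/4$. The error is at most $4\tau$.
- At most $(\tau+p)m$ indices remain. There the error is at most $1+\theta^{-K}$.

Thus $\widehat{\mathbb E}|\widetilde{\mathcal X}^b-\mathcal X_\star|\lesssim\tau$.

**Step 5.** Since $\frac1m\sum_\ell|\bar y_\ell-\mathcal X_\star(\omega_\ell)|\le2p+\nu$, the selected tensor also satisfies $\widehat{\mathbb E}|\mathcal X_0-\mathcal X_\star|\lesssim\tau$. All recorded tensors lie in the class of (E4). Hence $\|\mathcal X_0-\mathcal X_\star\|_{L^1}\lesssim\tau$, and boundedness gives $\|\mathcal X_0-\mathcal X_\star\|_{L^2}\lesssim\sqrt\tau$. For $\tau$ small enough, (7) puts the new anchors within $\epsilon_0$ of normalized factors of $\mathcal X_\star$. Proposition 3 proves (b).

**Cost.** An iteration of (4) costs $\lesssim m$ operations. There are at most $(3\theta^{-3}/\lambda)^{KR^2+r^K}$ candidates. Each trial costs $O(m_0K^2n^2)$ for elimination and $\lesssim m$ for scoring. These bounds give the stated counts. $\square$

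### 4.4. Proof of Theorem 2

We estimate $\mathcal Y_\star$ to constant entrywise accuracy, use the estimate to discard almost all outliers, and then apply Section 4.3.

For any $v$, the set $\{y:|y^2-v|\le u\}$ has length at most $3\sqrt u$. Hence an outlier at any position satisfies

$$\mathbb P(|y_\ell^2-v|\le u)\le3\beta\sqrt u.\tag{18}$$

**Lemma 3 (Voting).** *Let $\Omega'$ be $\Omega$ or a slice, with average $\mathbb E'$. Fix $N$ functions $f$ with $|f|\lesssim1$, one of which satisfies $\mathbb E'|f-\mathcal Y_\star|\le\rho\le1$. Given at least $C\rho^{-2}\log(NKn)$ fresh observations in $\Omega'$, choose the function for which $|y_\ell^2-f(\omega_\ell)|\le\sqrt\rho$ holds most often. With probability at least $1-(Kn)^{-11}$, it satisfies $\mathbb E'|f-\mathcal Y_\star|\lesssim(\beta/\alpha)\rho^{1/4}$.*

*Proof.* Let $P_f$ be the fraction of $\Omega'$ on which $|f-\mathcal Y_\star|\le\sqrt\rho$. By (18), the expected frequency for $f$ lies in $[\alpha P_f,\ \alpha P_f+3\beta\rho^{1/4}]$. By Hoeffding's inequality, all frequencies are within $\rho$ of their expectations. By Markov's inequality, the good function has $P_f\ge1-\sqrt\rho$. So the winner has $1-P_f\le6(\beta/\alpha)\rho^{1/4}$, and boundedness gives the claim. $\square$

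Split the observations into four equal batches. Let $\delta\in(0,1)$ be a parameter, fixed at the end.

**Batch 1: a list of estimates.** For a frequency $t$, we have
$$\mathbb E[e^{\mathrm ity}\mid\omega]=c_te^{\mathrm it\mathcal X_\star(\omega)}+c_t',\qquad|c_t'|\le1 .$$
Here $c_t=\alpha$ in the replacement model, and $c_t=\alpha+(1-\alpha)\mathbb Ee^{\mathrm its}$ in the additive model.

Put $N_0=\lceil2/\alpha\rceil+1$ and $t_j=j\delta/N_0$. The Fejér kernel is nonnegative:
$$1+2\sum_{j=1}^{N_0-1}\Big(1-\frac j{N_0}\Big)\cos(t_js)\ge0 .$$
The cosine coefficients sum to $N_0-1$. So some $1\le j<N_0$ has $\mathbb E\cos(t_js)\ge-\alpha/2$. For $t=t_j$ we then have $|c_t|\ge\alpha/2$ in both models. The function
$$\Psi(y)=\frac2{t^2}\Big(1-\mathrm{Re}\,\frac{e^{\mathrm ity}-c_t'}{c_t}\Big)$$
has conditional mean $2t^{-2}(1-\cos(t\mathcal X_\star(\omega)))$, which is within $\delta$ of $\mathcal Y_\star(\omega)$.

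This function is a combination of $1$, $\cos ty$ and $\sin ty$, with coefficients bounded by $6N_0^2/(\alpha\delta^2)$. Enumerate $j$ and all such coefficients on a grid of spacing $\delta$. One enumerated $\Psi$ has bias at most $4\delta$ at every position. For this $\Psi$, matrix Bernstein shows that the batch average of $n\Psi(y_\ell)e_{\omega_{\ell,k}}e_{\omega_{\ell,k+1}}^\top$ is within $5\delta$ of $M_k$ in spectral norm.

For each enumerated $\Psi$, apply $\mathrm{top}_R$ to these $K$ matrices. Combine the resulting factors with every core in a $\delta$-net of the unit ball. By (7), one tensor in this list is within $\lesssim\delta$ of $\mathcal Y_\star$ in $L^1$.

**Batch 2: selection.** Lemma 3 selects $\mathcal Y'$ with $\|\mathcal Y'-\mathcal Y_\star\|_{L^1}\le\delta_1$, where $\delta_1=(2/\theta)^{CK}(\beta/\alpha)\delta^{1/4}$. Put $W_k=\mathrm{top}_R(\mathcal M_k(\mathcal Y'))$. Let $\mathcal D'$ be the projection of $\mathbb E[\mathcal Y'(\omega)\bigotimes_kW_k(\omega_k)]$ onto the unit ball. By (7), some factorization $\mathcal Y_\star=(V_1,\dots,V_K)\cdot\mathcal D$ with normalized factors satisfies
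$$\|\mathcal D'-\mathcal D\|_{\mathsf F}+\sum_k\|W_k-V_k\|_{L^2}\lesssim\sqrt{\delta_1}.$$

**Batch 3: accuracy in every row.** Fix a slice $(k,i)$. For $z$ in a $\delta$-net of the ball of radius $1/\theta$, let $f_z$ be that slice of $(W_1,\dots,W_K)\cdot\mathcal D'$ with $W_k(i)$ replaced by $z$. Put $\Xi=\mathcal M_k(\mathcal D)\bigotimes_{j\ne k}V_j(\omega_j)$. Then
$$\mathbb E'\big|f_z-\mathcal Y_\star-\langle z-V_k(i),\Xi\rangle\big|\lesssim\sqrt{\delta_1}.$$

By (6), $\|\Xi\|_2\le\theta^{-K}$ and $\mathbb E'\Xi\Xi^\top\succeq\theta^2I$. Hence, for every $v$,
$$\theta^{K+2}\|v\|_2\le\mathbb E'|\langle v,\Xi\rangle|\le\theta^{-K}\|v\|_2 .$$
Lemma 3 therefore selects $z$ with $\|z-V_k(i)\|_2\lesssim(\beta/\alpha)\delta_1^{1/8}$. Do this for all $Kn$ slices, and combine the selected rows with $\mathcal D'$. The resulting tensor satisfies
$$\|\mathcal Y''-\mathcal Y_\star\|_\infty\le\delta_2:=(2/\theta)^{CK}(\beta/\alpha)^2\delta^{1/32}.$$

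**Batch 4: reduction to sparse outliers.** Keep the observations with $|y_\ell^2-\mathcal Y''(\omega_\ell)|\le\delta_2$. All inliers survive. With high probability there are $m'\ge\alpha m/8$ of them. Their positions are independent and uniform, so they satisfy (E1)–(E4) with $\eta=\lambda/2$.

Let $\pi\le\lambda$ be a small parameter, and choose $\delta$ so that $3\beta\sqrt{\delta_2}\le\pi\alpha/4$. By (18) and Chernoff's bound, at most $\pi m'/n$ outliers survive in each slice.

Adding these positions multiplies each inlier average by a factor in $[1-\pi,1]$ and adds a sum over a $\pi$-sparse set. By (8), this increases $\eta$ in each of (E1)–(E4) by $\lesssim\pi$. For $\pi$ small enough, the surviving observations therefore satisfy (15) with $\nu=0$.

With probability at least $1-n^{-10}$, no outlier is a $\gamma$-sign flip for $\gamma=1/(2\beta mn^{10})$. Section 4.3 now applies with $q=0$.

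Finally, $\delta=(2/\theta)^{-CK}(\alpha/\beta)^C$ meets these requirements. Every enumerated list has log-cardinality $\lesssim\log(1/\delta)$. Thus the stated sample size suffices for all the concentration bounds, including the number of observations per slice in Batch 3. For fixed $K$ and $r$, the lists have size polynomial in $1/\delta$, which gives the running time. $\square$

### 4.5. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let $C_a$ be the $r\times r$ slices of $\mathcal C$ along modes $k$ and $k+1$. Put $\Sigma=\bigotimes_{j\ne k,k+1}(U_j^\top U_j/n)$, and define a linear map on symmetric matrices by
$$\Phi_k(Q)=\sum_{a,a'}\Sigma_{aa'}C_aQC_{a'}^\top .$$
Let $Z_k$ have rows $U_k(i)U_k(i)^\top$. Expanding the square gives $M_k=Z_k\Phi_kZ_{k+1}^\top/n$.

By the law of large numbers, $Z_k^\top Z_k/n$ and $\Sigma$ converge to positive definite limits. So it suffices that each limiting $\Phi_k$ be invertible. Its determinant is a polynomial in $\mathcal C$. The polynomial is nonzero, because taking $C_1=I$ and all other slices zero gives $\Phi_k=\Sigma_{11}\mathrm{Id}$. Its zero set therefore has measure zero.

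For a superdiagonal core with weights $w_s$, the map $\Phi_k$ multiplies entry $(s,t)$ by $w_sw_t\prod_{j\ne k,k+1}(U_j^\top U_j/n)_{st}$. By assumption, these multipliers have nonzero limits. $\square$

*Proof of Proposition 2.* Given $m+n$ labeled positions, set $y_\ell=z_\ell\mathcal T(\omega_\ell)$. In the planted case these observations follow exactly the stated model. Run the supposed algorithm on the first $m$, and clip its output to $[-1,1]$. Average $y_\ell\widehat{\mathcal X}(\omega_\ell)$ over the remaining $n$.

For uniform labels, this average has conditional mean zero. In the planted case, when the algorithm succeeds, its conditional mean is
$$(1-2q)\,\mathbb E[\mathcal X_\star\widehat{\mathcal X}]\ge\tfrac12(1-2q)\|\mathcal X_\star\|_{L^2}^2\ge\tfrac12(1-2q)\theta^2 .$$
By Hoeffding's inequality, thresholding the average distinguishes the two cases with advantage at least $1/2-o(1)$. Since $m+n\le n^{K/2-a'}$ for some $a'>0$ and all large $n$, this contradicts the hypothesis. $\square$

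## 5. Conclusions

For nondegenerate tensors of fixed order and rank, a constant fraction of outliers is compatible with polynomial-time completion from $O(n\log n)$ entries, provided the outliers are not sign flips. Under the noisy XOR hypothesis, sign flips alone force $n^{K/2-o(1)}$ entries.

Three limitations remain. The enumeration in Step 3 is exponential in a polynomial of the rank, so the procedure is not practical as stated. The bounds depend polynomially on $1/\theta$, and hence on the condition number. Tensors with rank-deficient marginals are not covered, and these include CP tensors with two or more orthogonal components.

Some nondegeneracy is probably necessary at large order. For a $\pm1$-valued predicate $P$, the tensor $P(b_1(\omega_1),\dots,b_K(\omega_K))$ has multilinear rank at most two, and completing it amounts to predicting the outputs of Goldreich's function [24]. It would be interesting to determine which degenerate tensors admit robust completion from nearly linearly many entries.
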